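\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{\bs{X}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\be}{\bs{e}}
\newcommand{\bff}{\bs{f}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bdelta}{\bs{\delta}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\btheta}{\bs{\theta}}
\newcommand{\bomega}{\bs{\omega}}
\newcommand{\btau}{\bs{\tau}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bgamma}{\bs{\gamma}}
\newcommand{\bSigma}{\bs{\Sigma}}
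\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hmu}{\widehat{\bmu}}
\newcommand{\hdelta}{\widehat{\bdelta}}
\newcommand{\hbeta}{\widehat{\bbeta}}
\newcommand{\htheta}{\widehat{\btheta}}
\newcommand{\ttheta}{\widetilde{\btheta}}
\newcommand{\hxi}{\widehat{\bxi}}
\newcommand{\hX}{\widehat{\bX}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}[1]{\|#1\|_2}
\newcommand{\sn}[1]{\|#1\|_*}
\newcommand{\cond}[1]{$(\mathbf{C}#1)$}

\title{\bf Minimax Rates for Varying Coefficient Linear Discriminant Analysis with Unbounded Class Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
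\maketitle

\begin{abstract}
The theory of varying coefficient linear discriminant analysis (LDA) in \citet{bao} assumes an upper bound on the distance between the classes. We determine how far this assumption can be relaxed. We consider Gaussian classes with well-conditioned covariance, entrywise $d$-smooth means and discriminant direction ($d>1$), and Mahalanobis distance between $1$ and $M$. When the dimension $p$ is at least $\log n$, we find the minimax rate of every $L_q$ norm of the excess misclassification risk, up to constants and for every $M\ge2$. For $M=\infty$ and $p\le n^{2/3}$ it is $pn^{-2d/(2d+1)}+p^{3/2-1/(2q)}/n$. Allowing better separated classes can therefore slow down the rate, through a term that smoothness does not reduce. The result extends to sparse directions. We also study the least-square B-spline rule for $M=\infty$, $d>3/2$ and $p\asymp n^\gamma$ with $2/(2d+1)<\gamma<2d/(2d+1)$. It misses the minimax $L_1$ and $L_2$ rates by a power of $n$, for every nonrandom number of equispaced knots between a large constant and a small multiple of $n/p$.
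\end{abstract}

\section{Introduction}
Linear discriminant analysis predicts a label $Y\in\{0,1\}$ from a covariate $\bX\in\R^p$. Suppose the labels are equally likely, and that $\bX$ has law $\mathcal N(\bmu_1,\bSigma)$ when $Y=1$ and $\mathcal N(\bmu_2,\bSigma)$ when $Y=0$. Put $\bdelta=\bmu_1-\bmu_2$, $\bmu=(\bmu_1+\bmu_2)/2$ and $\bbeta^*=\bSigma^{-1}\bdelta$. Bayes' rule and its risk are
\begin{equation}\label{bayes}
\psi(\bx)=\dI\big((\bx-\bmu)^\top\bbeta^*\ge0\big),\qquad R=\Phi(-\Delta/2),\qquad \Delta^2=\bdelta^\top\bSigma^{-1}\bdelta .
\end{equation}
The plug-in version of \eqref{bayes} breaks down in high dimension \citep{bickel}. This led to direct estimators of a sparse $\bbeta^*$, based on linear programming \citep{cailiu} or on least squares \citep{mai12}. \citet{caizhang} obtained the minimax rates for $s$-sparse directions. The error in $\bbeta^*$ is of order $\Delta\sqrt{s\log p/n}$, and the excess risk is of order $s\log p/n$ for bounded $\Delta$. The excess risk gains a factor $\exp\{-(1/8+o(1))\Delta^2\}$ when $\Delta$ grows, so in the static model a large separation helps classification.

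For heterogeneous data, the parameters in \eqref{bayes} become functions of an exposure variable $U\in[0,1]$. \citet{jiang} combined kernel smoothing with linear programming and studied the excess risk $R_n(u)-R(u)$ uniformly in $u$. Their lower bounds concern the estimation of $\Delta(u)$ and $R(u)$. \citet{bao} estimated the rescaled direction
\begin{equation}\label{theta}
\btheta^*(u)=\bbeta^*(u)/\{4+\Delta^2(u)\}
\end{equation}
by a least-square B-spline fit to the labels. For smoothness $d$ and $p=o(n^{(2d-1)/(2d+1)})$, they give the rate $p(\log n/n)^{2d/(2d+1)}$ for both $\|\htheta-\btheta^*\|_{L_2}^2$ and $\|R_n-R\|_{L_2}$. Up to the logarithm, this is the rate familiar from varying coefficient regression, whose minimax theory is given by \citet{klopp}.

To simplify their rates, \citet{bao} assume that $\sup_u\Delta(u)$ is bounded. Their other conditions allow $\Delta(u)$ to reach order $\sqrt p$, and it does so in their simulations, for instance when $\beta^*_j(u)=\pm\sin(4u)$ for all $j$. The static theory suggests that the bound could be dropped at no cost. We show that it cannot, for two different reasons.

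The first reason applies to every classifier. An observation at exposure $u$ carries information of order $\Delta^{-2}(u)$ about a change of $\bbeta^*$ that is produced by the covariance. Errors are made where $\Delta(u)$ is small. If such a place is a narrow valley in the graph of $\Delta$, the surrounding data are nearly useless, however smooth $\bbeta^*$ is. Theorems \ref{thm:lower} and \ref{thm:upper} give the resulting minimax rate, under the conditions of Section \ref{sec:theory}. In particular, for $d>5/2$ and unbounded separation, no classifier attains the above rate for $\|R_n-R\|_{L_2}$ when $p\asymp n^\gamma$ with $4/(2d+1)<\gamma<2d/(2d+1)$. The upper bound rests on a count of the narrow valleys that a smooth curve can have.

The second reason is specific to least squares. The minimax rates of the integrated excess risk and of $\|\htheta-\btheta^*\|_{L_2}$ turn out not to depend on the separation bound. However, the rescaling \eqref{theta} turns a valley of $\Delta$ into a spike of $\btheta^*$. Theorem \ref{thm:ls} shows that a spline which cannot resolve the spike points in a wrong direction nearby, while one that can resolve it has a large variance.

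Section \ref{sec:method} describes a procedure that attains the minimax rate, and Section \ref{sec:theory} states the main results. Section \ref{sec:ext} extends the lower bound to smaller models. All proofs are in the appendices.

\paragraph{Notations.}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants $c,C$ depend only on the fixed quantities $d,D,\lambda,q$ and the spline order $r$ introduced below. They never depend on $n,p,s$ or $M$. For a sparsity level $s\le p$, let $\sn{\bx}=\max_{|J|=s}\tn{\bx_J}$, which is the Euclidean norm when $s=p$. Let $\osc_I\bff=\sup_{u,u'\in I}\sn{\bff(u)-\bff(u')}$. Norms $\|\cdot\|_{L_q}$ and the measure $|\cdot|$ of a set of exposures refer to Lebesgue measure on $[0,1]$. Dyadic intervals are half-open. Finally, $t=\lceil d\rceil-1$ and $\ell=\log(ep/s)$.

\section{Varying coefficient LDA via an adaptive partition}\label{sec:method}
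We observe $n$ independent copies of $(\bX,U,Y)$. The label $Y$ is uniform on $\{0,1\}$ and independent of $U$. Given $U=u$, the two classes are $\mathcal N(\bmu_1(u),\bSigma(u))$ and $\mathcal N(\bmu_2(u),\bSigma(u))$. The direction $\bbeta^*(u)$ has at most $s$ nonzero entries. The low-dimensional regime is the case $s=p$, in which $\ell=1$.

\subsection{Data-driven discriminant procedure}
We approximate $\bbeta^*$ rather than $\btheta^*$. As in \citet{mai19}, we use that $\bbeta^*$ minimizes $\frac12\bb^\top\bSigma\bb-\bdelta^\top\bb$. The noise in the sample version of this criterion grows with $\Delta$, so we pool observations only over intervals on which $\bdelta$ changes by a bounded amount. Split the sample into halves $\mathcal D_1$ and $\mathcal D_2$.

\paragraph{Step 1: means.} Let $h_0$ be the largest power of $2$ not exceeding $\min\{1,(\ell/n)^{1/(2d+1)}\}$. On each dyadic interval of length $h_0$, fit a polynomial of degree $t$ to each class of $\mathcal D_1$ by least squares. This gives $\hmu_1$ and $\hmu_2$, and hence $\hmu$ and $\hdelta$.

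\paragraph{Step 2: partition.} Starting from these intervals, bisect every interval $I$ with $\osc_I\hdelta>1$ until none is left. We call the final intervals \emph{leaves}.

\paragraph{Step 3: direction.} For $i\in\mathcal D_2$, let $\hxi_i$ be $\bX_i$ minus the estimated mean of its class at $U_i$. On a leaf $I$, let $\widehat\bb_I$ minimize
\begin{equation}\label{crit}
F_I(\bb)=\sum_{i\in\mathcal D_2:\,U_i\in I}\Big\{\tfrac12\big(\hxi_i^\top\bb(U_i)\big)^2-\hdelta(U_i)^\top\bb(U_i)\Big\}
\end{equation}
over $\R^p$-valued polynomials of degree at most $t$ with at most $(t+1)s$ nonzero coordinates. Put $\widehat\bb_I=\bs0$ if there is no minimizer.

\subsection{Discriminant rule and loss functions}
A short leaf may contain too few observations. For $u\in I$ we therefore set $\hbeta(u)=\widehat\bb_I(u)$ only if
\begin{equation}\label{guard}
\widehat\bb_I(u)^\top\hdelta(u)>(2\lambda)^{-1}\tn{\widehat\bb_I(u)}\,\sn{\hdelta(u)},
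\end{equation}
where $\lambda$ is the constant in \cond{1} below. Otherwise $\hbeta(u)$ keeps the $s$ entries of $\hdelta(u)$ that are largest in absolute value, and is zero elsewhere. This fallback ignores the correlations, in the spirit of \citet{bickel}. The rule is
\[
\widehat\psi(\bx,u)=\dI\big((\bx-\hmu(u))^\top\hbeta(u)\ge0\big).
\]
We estimate $\btheta^*$ by the projection $\htheta$ of $\hbeta/(4+\hdelta^\top\hbeta)$ onto the Euclidean ball of radius $\sqrt\lambda/4$.

The procedure uses $d$, $s$ and $\lambda$, but no bound on $\Delta$. Nothing is refitted for a new observation. Minimizing \eqref{crit} amounts to a linear system when $s=p$, and requires a search over supports in the sparse case.

For any classifier, let $R_n(u)$ be its misclassification probability given the sample and $U=u$. We treat two pointwise losses together, the first for classifiers and the second for estimators:
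\begin{equation}\label{loss}
\cE(u)=R_n(u)-R(u)\qquad\text{or}\qquad \cE(u)=\tn{\htheta(u)-\btheta^*(u)}^2 .
\end{equation}
\citet{bao} study $\|\cE\|_{L_2}$ for the first loss and $\|\cE\|_{L_1}$ for the second.

\section{Theoretical results}\label{sec:theory}
Fix $d>1$, $D\ge2$ and $\lambda>1$. Let $\cW^d$ consist of the functions $f$ on $[0,1]$ with $|f^{(j)}|\le D$ for $0\le j\le t$ and $|f^{(t)}(u)-f^{(t)}(u')|\le D|u-u'|^{d-t}$. For $M\in[2,\infty]$, let $\cP(s,M)$ be the class of models that satisfy the following conditions.
\begin{enumerate}[($\mathbf{C}1$)]
\item The eigenvalues of $\bSigma(u)$ lie in $[1/\lambda,\lambda]$ for every $u$.
\item The density of $U$ takes values in $[1/\lambda,\lambda]$.
\item Every entry of $\bmu_1$, $\bmu_2$ and $\bbeta^*$ lies in $\cW^d$.
\item For every $u$, $\bbeta^*(u)$ has at most $s$ nonzero entries and $1\le\Delta(u)\le M$.
\end{enumerate}
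Up to the normalization of constants, \cond{1}--\cond{3} are the conditions of \citet{bao}. Their excess risk bounds also require $\Delta$ to be bounded below. They take $M$ constant, and in the sparse case they take a support that does not depend on $u$, which we discuss in Section \ref{sec:ext}.

\subsection{Minimax rate}
For either loss in \eqref{loss}, let $\fM_q=\inf\sup_{\cP(s,M)}\E\|\cE\|_{L_q}$. The infimum runs over all classifiers, linear or not, or over all estimators. Define
\begin{equation}\label{rate}
N=\frac{n}{\ell s^{1+1/(2d)}},\qquad m_*=\min\big\{M,\sqrt s,N^{\frac d{d-1}}\big\},\qquad
\Psi_q=N^{-\frac{2d}{2d+1}}+\frac{m_*^{1-1/d-1/q}}{N}.
\end{equation}
The first term of $\Psi_q$ equals the usual smoothing rate $s(\ell/n)^{2d/(2d+1)}$. The second is the cost of unbounded separation. Our first result is the lower bound, proved in Appendix \ref{pf:lower}.

\begin{theorem}\label{thm:lower}
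Let $3\le s\le p$, $N\ge1$, $2\le M\le\infty$ and $1\le q\le\infty$. Then $\fM_q\gtrsim\Psi_q$ for both losses.
\end{theorem}

The next theorem, proved in Appendix \ref{pf:upper}, shows that one procedure attains this bound for all $M$ and $q$.

\begin{theorem}\label{thm:upper}
Let $s\ell\ge\log n$, $N\ge1$, $2\le M\le\infty$ and $1\le q\le\infty$. The procedure of Section \ref{sec:method} satisfies $\sup_{\cP(s,M)}\E\|\cE\|_{L_q}\lesssim\Psi_q$ for both losses.
\end{theorem}

The minimax risk is bounded and nonincreasing in $n$, so $\fM_q\asymp1$ when $s\ge3$ and $N<1$. Comparing the two terms of $\Psi_q$ shows exactly when a growing $M$ is harmless.

\begin{corollary}\label{cor:threshold}
Let $s\ge3$, $s\ell\ge\log n$ and $N\to\infty$. If $q\le(2d+1)/(2d-2)$, then $\fM_q\asymp N^{-2d/(2d+1)}$ for every $M\in[2,\infty]$. If $q>(2d+1)/(2d-2)$, this rate holds if and only if
\[
\min\{M,\sqrt s\}^{1-1/d-1/q}=O\big(N^{1/(2d+1)}\big).
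\]
\end{corollary}

\begin{remark}
The second term can be read as follows. Under \cond{3}, $\bdelta$ can oscillate with amplitude $m$ at frequency $K\asymp(\sqrt s/m)^{1/d}$. The set where $\Delta\asymp1$ then consists of about $K$ valleys of width $1/(mK)$. Each valley must learn its direction from about $n/(mK)$ observations, at a cost $s\ell mK/n\asymp m^{1-1/d}/N$. The valleys have total length of order $1/m$, which gives the factor $m^{-1/q}$.
\end{remark}

\subsection{Low-dimensional regime}
Take $s=p$. If $M=\infty$ and $p\le n^{2/3}$, then $m_*=\sqrt p$, and the second term no longer involves $d$.

\begin{corollary}\label{cor:low}
If $s=p$, $M=\infty$ and $\max\{3,\log n\}\le p\le n^{2/3}$, then for both losses
\[
\fM_q\asymp pn^{-\frac{2d}{2d+1}}+\frac{p^{3/2-1/(2q)}}{n}.
\]
\end{corollary}

\begin{remark}
For $q=2$, $d>5/2$ and $M=\infty$, the second term of $\Psi_2$ is $\min\{p^{5/4}/n,\,N^{-d/(2d-2)}\}$. It exceeds $p(\log n/n)^{2d/(2d+1)}$ by a power of $n$ when $p\asymp n^\gamma$ with $4/(2d+1)<\gamma<2d/(2d+1)$. This range overlaps the one allowed by \citet{bao}. Thus the conclusion of their Corollary 3.1 cannot hold without a separation bound, whichever classifier is used. (The proof of Theorem \ref{thm:lower} also gives its bound with probability bounded away from zero.) In this range of $p$, the smoothing rate holds exactly when $M=O(N^{2d/\{(d-2)(2d+1)\}})$.
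\end{remark}

For $q=1$ the minimax rate does not depend on $M$, so one may still hope that the least-square estimator attains it. Let $\mathcal S$ be the space of splines of fixed order $r\ge2$ with simple knots at $j/L$, $0<j<L$. The estimator of \citet{bao} fits both class means in $\mathcal S^p$ by least squares on the full sample, and averages them to obtain $\hmu$. With $Z_i=Y_i-1/2$, it then computes
\begin{equation}\label{ls}
\htheta=\arg\min_{\btheta\in\mathcal S^p}\sum_{i=1}^n\big\{Z_i-\btheta(U_i)^\top(\bX_i-\hmu(U_i))\big\}^2
\end{equation}
and classifies by the sign of $(\bx-\hmu(u))^\top\htheta(u)$. The following theorem is proved in Appendix \ref{pf:ls}.

\begin{theorem}\label{thm:ls}
Let $s=p\ge\max\{2,\log n\}$, $N\ge1$ and $1\le q<\infty$. There are constants $L_0,c>0$ such that, for every nonrandom $L$ with $L_0\le L\le cn/p$ and for both losses, the procedure \eqref{ls} satisfies
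\[
\sup_{\cP(p,\infty)}\E\|\cE\|_{L_q}\gtrsim\min\Big\{\frac{p^{3/2}}n,\ N^{-\frac{d}{q(d-1)+d}}\Big\}.
\]
This remains true if the supremum is restricted to $\bSigma(u)\equiv\bI$ and uniform $U$.
\end{theorem}

\begin{remark}
Let $d>3/2$, $q\in\{1,2\}$ and $p\asymp n^\gamma$ with $2/(2d+1)<\gamma<2d/(2d+1)$. Then both terms of the minimum exceed $\Psi_q$ by a power of $n$. For example, $d=4$ and $p\asymp\sqrt n$ give the following orders.
\begin{center}\upshape
\begin{tabular}{lccc}
\hline
 & Minimax, bounded $M$ & Minimax, $M=\infty$ & Procedure \eqref{ls}, $M=\infty$\\ \hline
$q=1$ & $n^{-7/18}$ & $n^{-7/18}$ & $\gtrsim n^{-1/4}$\\
$q=2$ & $n^{-7/18}$ & $n^{-3/8}$ & $\gtrsim n^{-1/4}$\\ \hline
\end{tabular}
\end{center}
\end{remark}

\subsection{Sparse regime}
For $M=\infty$, the second term of $\Psi_\infty$ equals $\min\{1,s^{3/2}\ell/n\}$. Unbounded separation therefore moves the boundary of uniform consistency.

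\begin{corollary}\label{cor:sparse}
Let $s\ge3$ and $s\ell\ge\log n$. For bounded $M$, $\fM_\infty\to0$ if and only if $s^{1+1/(2d)}\ell=o(n)$. For $M=\infty$, $\fM_\infty\to0$ if and only if $s^{3/2}\ell=o(n)$, whatever the smoothness $d>1$.
\end{corollary}

\section{Extensions}\label{sec:ext}
Theorem \ref{thm:upper} applies to every subclass of $\cP(s,M)$. This section gives lower bounds for two subclasses from the literature. Both propositions assume the conditions of Theorem \ref{thm:lower}, and both are proved in Appendix \ref{pf:ext}.

\subsection{Common support}
\begin{proposition}\label{pro:common}
Require in addition that all $\bbeta^*(u)$ be supported in one set of size $s$. Then Theorem \ref{thm:lower} still holds for $q=\infty$. For $q<\infty$ it holds with $\ell$ replaced by $1$ in \eqref{rate}.
\end{proposition}
Hence Corollary \ref{cor:sparse} also holds under the sparsity notion of \citet{bao}. For finite $q$, our bounds on this subclass match up to a factor of at most $\ell$.

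\subsection{Smooth covariance}
\begin{proposition}\label{pro:smooth}
Require in addition that every entry of $\bSigma$ lie in $\cW^d$. Then Theorem \ref{thm:lower} still holds provided that $m_*^{d-1}\le\sqrt s$, which is always true when $d\le2$.
\end{proposition}

\begin{remark}
For a scalar exposure and twice differentiable entries, Corollary 1 in the arXiv version of \citet{jiang} asserts uniform consistency when $s=o((n/\log p)^{4/5})$. Its listed assumptions bound $\Delta$ only from below. Some control from above is needed there: with $d=2$, $M=\infty$ and $s=p=\lceil n^{0.7}\rceil$, Proposition \ref{pro:smooth} bounds the minimax uniform excess risk away from zero. Our proof is unchanged if the class sizes are fixed, as they are in that paper.
\end{remark}

\section{Discussion}
An upper bound on the class separation has real content in dynamic LDA. It does not affect the minimax integrated risk, but it can determine the rate in stronger norms, and the least-square spline rule relies on it even for the integrated risk.

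Three questions are not settled here. Our sparse procedure searches over supports, and we have not analyzed a convex relaxation. Theorem \ref{thm:ls} does not cover knots selected from the data. Finally, for entrywise smooth covariance with $m_*^{d-1}>\sqrt s$, we do not know whether $\Psi_q$ can be improved.

\appendix
\section{Preliminaries}
\subsection{Separation and the risk of a linear rule}
We omit the argument $u$ when it is fixed. Since $\Delta^2=\bdelta^\top\bbeta^*\le\sn{\bdelta}\tn{\bbeta^*}$, conditions \cond{1}, \cond{3} and \cond{4} give
\begin{equation}\label{norms}
\tn{\bbeta^*},\ \sn{\bdelta},\ \tn{\bdelta}\in[\lambda^{-1/2}\Delta,\lambda^{1/2}\Delta],\qquad
\frac{\bdelta^\top\bbeta^*}{\sn{\bdelta}\tn{\bbeta^*}}\ge\frac1\lambda,\qquad
\Delta\lesssim\bar M:=\min\{M,\sqrt s\}.
\end{equation}
In particular $\tn{\btheta^*}\le\sqrt\lambda/4$. If $\bb$ has at most $js$ nonzero entries, then $|\bb^\top\bx|\le\sqrt j\,\tn{\bb}\sn{\bx}$.

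Write $\|\bb\|_{\bSigma}^2=\bb^\top\bSigma\bb$. The linear rule with direction $\bb\ne\bs0$ and center $\hmu$ has risk
\begin{equation}\label{risk}
R_n=\tfrac12\Phi(-a/2+y)+\tfrac12\Phi(-a/2-y),\qquad a=\frac{\bb^\top\bdelta}{\|\bb\|_{\bSigma}},\quad y=\frac{\bb^\top(\hmu-\bmu)}{\|\bb\|_{\bSigma}}.
\end{equation}
Thus $R_n\ge\frac12\Phi(-a/2)$. If $a\ge0$, the right side of \eqref{risk} is smallest at $y=0$, so $R_n\ge\Phi(-a/2)$. The ratio $a/\Delta$ is the cosine of the $\bSigma$-angle between $\bb$ and $\bbeta^*$, and $\|\bbeta^*\|_{\bSigma}=\Delta$. Hence
\begin{equation}\label{angle}
0\le\Delta-a\le2\|\bb-\bbeta^*\|_{\bSigma}^2/\Delta .
\end{equation}

\subsection{Polynomials and B-splines}
On an interval $I$, let $z\in[0,1]$ be the rescaled variable. For a polynomial $\bff$ with values in a Euclidean space, let $\|\bff\|_I$ be the Euclidean norm of its coefficients in $z$. With constants depending only on the degree,
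\begin{equation}\label{poly}
\|\bff\|_I^2\asymp\sup_I\tn{\bff}^2\asymp|I|^{-1}\int_I\tn{\bff}^2 .
\end{equation}
A function in $\cW^d$ is within $C|I|^d$ on $I$ of its Taylor polynomial of degree $t$. The same holds for its interpolant at $t+1$ equispaced points of $I$.

Let $h=1/L$. We use the following facts about the B-spline basis $\bs B=(B_j)$ of $\mathcal S$ \citep{deboor}. The $B_j$ are nonnegative and sum to one, and each is supported on at most $r$ adjacent cells of length $h$. They satisfy $\int(\sum_jc_jB_j)^2\asymp h\sum_jc_j^2$. Every $g\in C^2$ is within $Ch^2\sup|g''|$ of $\mathcal S$ in the uniform norm.

The next lemma is a block form of the decay estimate of \citet{demko}.
\begin{lemma}\label{lem:band}
Let $\bA$ be a symmetric block matrix with spectrum in $[c,C]$, where $c>0$, and with $\bA_{jk}=\bs0$ for $|j-k|>r$. Then $\max_j\tn{(\bA^{-1}\bx)_j}\lesssim\max_j\tn{\bx_j}$, whatever the number and size of the blocks.
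\end{lemma}
\begin{proof}
Write $\bA^{-1}=C^{-1}\sum_{i\ge0}(\bI-\bA/C)^i$. The $i$th term has at most $2ir+1$ nonzero blocks in each row, and each has norm at most $(1-c/C)^i$. Sum over $i$.
\end{proof}

\subsection{Concentration inequality}
The following standard bounds follow from Bernstein's inequality and a $1/4$-net of size $9^k$ \citep[Theorem 2.8.1 and Section 4.4]{vershynin}. Here $\psi_1$ and $\psi_2$ denote the sub-exponential and sub-Gaussian norms.
\begin{lemma}\label{lem:conc}
Let $A_f$ be a random variable depending linearly on $f$ in a $k$-dimensional Euclidean space. Let $\Prob_\nu$ be the average over $\nu$ independent copies, and let $x\ge0$ with $k+x\le\nu$. Each of the following holds with probability at least $1-2e^{-x}$.
\begin{enumerate}[(a)]
\item If $\|A_f\|_{\psi_1}\le\sigma\|f\|$, then $\sup_{\|f\|\le1}|(\Prob_\nu-\E)A_f|\le C\sigma\sqrt{(k+x)/\nu}$.
\item If $\|A_f\|_{\psi_2}\le\sigma\|f\|$, then $\sup_{\|f\|\le1}|(\Prob_\nu-\E)A_f^2|\le C\sigma^2\sqrt{(k+x)/\nu}$.
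\end{enumerate}
\end{lemma}
We apply this lemma on an interval, or to one class on an interval, after conditioning on which observations belong to it. Their number is controlled by Chernoff's bound.

\section{Proofs of main results}
\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
The reduction to testing uses a greedy packing and Fano's inequality, as in \citet[Chapter 2]{tsybakov}. All our hypotheses have the same means and differ only in the covariance.

\paragraph{Step 1: packing.}
Let $k=\lfloor s/3\rfloor$. Let $\bv_0$ and $\bv_1$ be $k^{-1/2}$ times the indicator vectors of $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. From the other coordinates form $k$ disjoint blocks of size $b=\lfloor(p-2k)/k\rfloor$. Consider the unit vectors with exactly one entry $\pm k^{-1/2}$ in each block. They are words of length $k$ over an alphabet of size $Q=2b\ge\max\{2,p/s\}$.

A Hamming ball of radius $k/8$ contains at most $(8eQ)^{k/8}\le Q^{3k/4}$ words. Greedy selection therefore gives a set $\Omega$ of at least $Q^{k/4}$ words, with
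\[
|\Omega|\ge2,\qquad\log|\Omega|\gtrsim s\ell,\qquad\tn{\bomega-\bomega'}\ge1/2\quad\text{for distinct }\bomega,\bomega'\in\Omega.
\]

\paragraph{Step 2: hypotheses.}
Take an integer $K\ge1$, $0\le m\le M/2$ and $0<\varepsilon\le\min\{1/2,1-1/\lambda\}$. Put $\bar m=\max\{1,m\}$, and assume for small constants $c_0,c_1$ that
\begin{equation}\label{constraints}
(m+\varepsilon)K^d\le c_0\sqrt k,\qquad\varepsilon^2\le c_1s\ell K\bar m/n .
\end{equation}
Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For $\bomega_0,\dots,\bomega_{K-1}\in\Omega$, define
\[
g(u)=m\sin(2\pi Ku),\qquad\bdelta=\bv_0+g\bv_1,\qquad\btau(u)=\varepsilon\sum_{j=0}^{K-1}\varphi(Ku-j)\bomega_j .
\]
Let $U$ be uniform, and set
\begin{equation}\label{hyp}
\bmu_1=-\bmu_2=\bdelta/2,\qquad\bSigma^{-1}=\bI+(\btau\bdelta^\top+\bdelta\btau^\top)/\tn{\bdelta}^2 .
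\end{equation}
Since $\btau\perp\bdelta$, the eigenvalues of $\bSigma^{-1}$ are $1$ and $1\pm\tn{\btau}/\tn{\bdelta}$. Moreover, $\bbeta^*=\bdelta+\btau$ and $\Delta^2=1+g^2$. The nonconstant entries of $\bdelta$ and $\btau$ have amplitude at most $(m+\varepsilon)/\sqrt k$ and vary at scale $1/K$, so \eqref{constraints} gives \cond{3}. All these models thus lie in $\cP(s,M)$.

\paragraph{Step 3: information.}
Consider two Gaussian laws with a common mean and precision eigenvalues in $[1/2,3/2]$. Their Kullback--Leibler divergence is at most a constant times the squared Frobenius distance of the precision matrices. Changing one $\bomega_j$ therefore changes the law of the sample by a divergence of at most
\[
Cn\varepsilon^2\int_{j/K}^{(j+1)/K}\frac{du}{1+g^2(u)}=\frac{Cn\varepsilon^2}{K\sqrt{1+m^2}}\le\frac12\log|\Omega| .
\]
Draw the $\bomega_j$ independently and uniformly from $\Omega$. Conditionally on the others, Fano's inequality shows that any estimator of $\bomega_j$ has an error probability $P_e$ with
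\[
H_2(P_e)+P_e\log|\Omega|\ge\tfrac12\log|\Omega|,
\]
where $H_2$ is the binary entropy. Since $H_2(1/20)<0.2<0.45\log2$, we get $P_e\ge1/20$.

\paragraph{Step 4: separation of the losses.}
Let $G_j=\{u:|Ku-j-1/2|\le1/(8\bar m)\}$. On $G_j$ we have $|g|\le1$ and $\btau=\varepsilon\bomega_j$. Fix $u\in G_j$ and a classifier or an estimate, and let $\cE_{\bomega}(u)$ be its loss when $\bomega_j=\bomega$. We claim that
\begin{equation}\label{pair}
\cE_{\bomega}(u)+\cE_{\bomega'}(u)\gtrsim\varepsilon^2\qquad(\bomega\ne\bomega').
\end{equation}
For estimation, this holds because the two values of $\btheta^*(u)$ are at least $\varepsilon/12$ apart.

For classification, the excess risk is the integral of $|f_1-f_2|/2$ over the set where the rule differs from Bayes' rule, $f_1$ and $f_2$ being the class densities. Let $\mathcal V$ be a three-dimensional subspace containing $\bdelta,\bomega,\bomega'$. Under either hypothesis, each class density is the product of a density on $\mathcal V$ and the standard normal density on $\mathcal V^\perp$. The first factor is bounded below on the unit ball of $\mathcal V$, and $f_1/f_2=\exp(\bx^\top\bbeta^*)$.

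Let $\bbeta=\bdelta+\varepsilon\bomega$ and $\bbeta'=\bdelta+\varepsilon\bomega'$. Wherever $\bx^\top\bbeta$ and $\bx^\top\bbeta'$ have opposite signs, the classifier differs from one of the two Bayes' rules. The left side of \eqref{pair} is thus at least
\[
c\int_{\bx\in\mathcal V,\ \tn{\bx}\le1}\min\{|\bx^\top\bbeta|,|\bx^\top\bbeta'|\}\,\dI\big(\bx^\top\bbeta\cdot\bx^\top\bbeta'<0\big)\,d\bx .
\]
The vectors $\bbeta,\bbeta'$ have a common norm in $[1,2]$ and form an acute angle of order $\varepsilon$. Take the middle third of the wedge of integration, at distance at least $1/2$ from its edge. This set has volume $\gtrsim\varepsilon$, and the integrand is $\gtrsim\varepsilon$ on it. This proves \eqref{pair}.

Now estimate $\bomega_j$ by the minimizer of $\bomega\mapsto\int_{G_j}\cE_{\bomega}$. By \eqref{pair}, an error implies $\int_{G_j}\cE\gtrsim\varepsilon^2|G_j|$. By Step 3, the expected fraction of indices $j$ with an error is at least $1/20$. This fraction is therefore at least $1/40$ with probability at least $1/40$. Let $G=\bigcup_jG_j$, so that $|G|=1/(4\bar m)$. On that event H\"older's inequality gives
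\begin{equation}\label{generic}
\|\cE\|_{L_q}\ge|G|^{1/q-1}\int_G\cE\gtrsim\bar m^{-1/q}\varepsilon^2 .
\end{equation}

\paragraph{Step 5: choice of parameters.}
Note that $m_*\ge1$. We use the two choices
\begin{align*}
&\text{(i)}&m&=0,&K&=\lceil(n/\ell)^{1/(2d+1)}\rceil,&\varepsilon^2&=c'N^{-2d/(2d+1)};\\
&\text{(ii)}&m&=cm_*,&K&=\lfloor(\sqrt s/m_*)^{1/d}\rfloor,&\varepsilon^2&=c'm_*^{1-1/d}/N .
\end{align*}
In both cases $\varepsilon^2\le c'$. In case (i), $sK^{-2d}\asymp s\ell K/n\asymp N^{-2d/(2d+1)}$. In case (ii), $m_*K^d\le\sqrt s$, $\bar m\asymp m_*$ and $s\ell K\bar m/n\asymp m_*^{1-1/d}/N$. All the conditions of Step 2 hold if first $c$ and then $c'$ are small. The two instances of \eqref{generic} give the two terms of $\Psi_q$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
Both losses of the procedure are bounded, so we may assume that $N$ exceeds a large constant. Since $\Psi_q\ge1/n$, we may also discard events of probability $O(1/n)$. Put
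\[
\eta=N^{-d/(2d+1)}\asymp\sqrt s\,h_0^d\asymp\sqrt{s\ell/(nh_0)},\qquad\zeta_I=\sqrt{s\ell/(n|I|)} .
\]
We need three lemmas, whose proofs are deferred to Appendix \ref{app:deferred}.

\begin{lemma}\label{lem:mean}
With probability $1-O(1/n)$, $\sup_u\sn{\hmu_k(u)-\bmu_k(u)}\lesssim\eta$ for $k=1,2$.
\end{lemma}

\begin{lemma}\label{lem:dir}
There is a constant $c_2>0$ such that the following holds with probability $1-O(1/n)$. For every dyadic $I$ with $|I|\le h_0$ and $\zeta_I\le c_2$, the criterion \eqref{crit} has a minimizer, and every minimizer satisfies $\sup_I\tn{\widehat\bb_I-\bbeta^*}\lesssim\zeta_I\sup_I\Delta$.
\end{lemma}

Call a dyadic interval $J$ \emph{steep} if $\osc_J\bdelta>1/2$. The third lemma says that few steep intervals can contain a point of small separation. It is in the spirit of the counting arguments of \citet{birman} and \citet{yomdin}.

\begin{lemma}\label{lem:count}
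A steep interval has length $w\gtrsim\bar M^{-(1-1/d)}s^{-1/(2d)}$. For $T\ge1$, at most $CT(\sqrt s\,w)^{1/(d-1)}$ steep intervals of length $w$ contain a point at which $\sn{\bdelta}\le T$.
\end{lemma}

Work on the events of Lemmas \ref{lem:mean} and \ref{lem:dir}. As $\eta$ is small, $\sn{\hdelta-\bdelta}\le1/4$ and $\sn{\hdelta}\asymp\Delta$. Every bisected interval is then steep. Every leaf $I$ has $\osc_I\bdelta\le3/2$, and so $\sup_I\Delta\lesssim\inf_I\Delta$ by \eqref{norms} and $\Delta\ge1$.

\paragraph{Step 1: pointwise bound.}
We show that both losses satisfy
\begin{equation}\label{pointwise}
\cE(u)\lesssim\Delta^{-2}(u)\min\{1,\zeta_I^2\}\qquad\text{for $u$ in a leaf $I$.}
\end{equation}
Whether or not \eqref{guard} holds, $\bb=\hbeta(u)$ is nonzero, has at most $(t+1)s$ nonzero entries, and satisfies $\bb^\top\hdelta\ge\tn{\bb}\sn{\hdelta}/(2\lambda)$. In \eqref{risk} we therefore have $a\gtrsim\Delta$ and $|y|\le C\eta\le a/4$. A Taylor expansion in $y$, whose linear term cancels, gives
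\begin{equation}\label{taylor}
R_n-R\lesssim e^{-c\Delta^2}(\Delta-a+\eta^2).
\end{equation}
Also $\tn{\htheta}+\tn{\btheta^*}\lesssim1/\Delta$. This proves \eqref{pointwise} when $\zeta_I$ exceeds any fixed positive constant.

Now let $\zeta_I$ be small. Lemma \ref{lem:dir} gives $\tn{\widehat\bb_I(u)-\bbeta^*}\lesssim\zeta_I\Delta$, and $\eta\lesssim\zeta_I$. By the middle inequality in \eqref{norms}, condition \eqref{guard} holds, so $\bb=\widehat\bb_I(u)$. Then \eqref{angle} gives $\Delta-a\lesssim\zeta_I^2\Delta$, and \eqref{taylor} yields \eqref{pointwise} for the excess risk. Further, $|\hdelta^\top\bb-\Delta^2|\lesssim\zeta_I\Delta^2$, so $\tn{\bb/(4+\hdelta^\top\bb)-\btheta^*}\lesssim\zeta_I/\Delta$. The projection does not increase this distance.

\paragraph{Step 2: integration.}
On leaves of length $h_0$ we have $\cE\lesssim\eta^2$. For dyadic $w\le h_0$, let $E_w$ be the union of the leaves of length $w/2$. It is covered by steep intervals of length $w$. Put $m_w=(\sqrt s\,w^d)^{-1/(d-1)}\ge1$, so that
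\[
w(\sqrt s\,w)^{1/(d-1)}=1/m_w,\qquad s\ell/(nw)=m_w^{1-1/d}/N .
\]
By Lemma \ref{lem:count}, $E_w$ is empty unless $m_w\lesssim\bar M$. Hence
\[
\|\cE\|_{L_\infty}\lesssim\eta^2+\min\{1,\bar M^{1-1/d}/N\}=\Psi_\infty .
\]
For $q<\infty$, the same lemma gives $|E_w\cap\{\sn{\bdelta}\le T\}|\lesssim T/m_w$. Summing over $T=1,2,4,\dots$, we obtain $\int_{E_w}\Delta^{-2q}\lesssim\sum_TT^{1-2q}/m_w\lesssim1/m_w$. By \eqref{pointwise},
\[
\|\cE\|_{L_q}^q\lesssim\eta^{2q}+\sum_{w:\,1\le m_w\le C\bar M}\frac1{m_w}\min\Big\{1,\frac{m_w^{1-1/d}}N\Big\}^q .
\]
The numbers $m_w$ form a geometric sequence. If $q(1-1/d)>1$, the summands increase geometrically up to $m_w\asymp N^{d/(d-1)}$ and decrease geometrically afterwards. The sum is then $\lesssim m_*^{q(1-1/d)-1}N^{-q}$.

If $q(1-1/d)\le1$, each of the $O(\log N)$ summands with $m_w\le N^{d/(d-1)}$ is at most $N^{-q}$. The others add up to $O(N^{-d/(d-1)})=O(N^{-q})$. The sum is then $\lesssim N^{-q}\log N\lesssim\eta^{2q}$. In both cases $\|\cE\|_{L_q}\lesssim\Psi_q$. \qed

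\subsection{Proof of Theorem \ref{thm:ls}}\label{pf:ls}
In this subsection $\hmu$ and $\htheta$ are the estimators in \eqref{ls}. Let $U$ be uniform, $\bSigma=\bI$ and $\bmu_1=-\bmu_2=\bdelta/2$, where
\[
\bdelta=\be_1+g\bv,\qquad g(u)=m\sin(2\pi Ku),\qquad\bv=(p-1)^{-1/2}(0,1,\dots,1)^\top .
\]
This model lies in $\cP(p,\infty)$ if $mK^d\le c_0\sqrt p$. We can write $\bX=Z\bdelta(U)+\bxi$, with $\bxi\sim\mathcal N(\bs0,\bI)$ independent of $(U,Z)$. Put $\hX=\bX-\hmu(U)$, $V=pL/n$, $\iota=\sqrt V+mK^2h^2$ and
\[
\cQ(\alpha,\btheta)=\E\{\alpha Z-\btheta(U)^\top\bX\}^2=\int_0^1\Big\{\tfrac14(\alpha-\bdelta^\top\btheta)^2+\tn{\btheta}^2\Big\}.
\]
The next lemma is proved in Appendix \ref{app:deferred}. Its error is relative, which matters because the minimum of $\cQ(1,\cdot)$ will be small.

\begin{lemma}\label{lem:embed}
Suppose $\iota$ is below a small constant. With probability $1-O(1/n)$, $\sup_u\tn{\hmu(u)}\lesssim\iota$ and
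\[
\big|\Prob_n\{\alpha Z-\btheta(U)^\top\hX\}^2-\cQ(\alpha,\btheta)\big|\lesssim\iota\,\cQ(\alpha,\btheta)\qquad\text{for all }\alpha\in\R,\ \btheta\in\mathcal S^p.
\]
\end{lemma}
Since $n\ge L_0/c$, we may assume that $n$ is large.

\paragraph{Step 1: too few knots.}
Let $mK=\kappa L$ with $\kappa\ge1$, and put $\sigma=Kh$. Then $\iota=\sqrt V+\kappa\sigma$, which we assume to be small. The constants in this step do not depend on $\kappa$ until $\kappa$ is fixed at the end. Let $\ttheta$ minimize $\cQ(1,\cdot)$ over $\mathcal S^p$, and write $\cQ_0=\cQ(1,\ttheta)$ and $\rho=1-\bdelta^\top\ttheta$.

We first bound $\cQ_0$ from below. On each cell, $\bdelta$ is within $C\iota$ of a linear function, so $\rho$ is within $C\iota\tn{\ttheta}$ of a polynomial of degree at most $r$. By \eqref{poly}, the supremum of $\rho^2+\tn{\ttheta}^2$ over a cell is at most a constant times its average there. At a zero of $g$ we have $\rho+\widetilde\theta_1=1$. The $2K+1$ zeros lie in different cells, and so $\cQ_0\gtrsim\sigma$.

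Next we construct a test function. Let $x(u)$ be the distance from $u$ to the zeros of $g$, divided by $h$. Then $|g|\ge4\kappa x$ and $|g'|\le2\pi\kappa/h$. Choose points $u_j$ in the supports of the $B_j$. For $\Lambda\ge2r$ define
\[
\bw=\chi\be_1+f\bv\in\mathcal S^p,\qquad\chi=\sum_{j:\,x(u_j)\le\Lambda}B_j,\qquad f=\sum_{j:\,x(u_j)>\Lambda}\frac{B_j}{g(u_j)} .
\]
We have $0\le\chi\le1$, and $\chi$ vanishes outside $G=\{x\le2\Lambda\}$, where $|G|\lesssim\Lambda\sigma$. The residual of $\bw$ is
\[
\rho_{\bw}=1-\bdelta^\top\bw=\sum_{j:\,x(u_j)>\Lambda}B_j\,\frac{g(u_j)-g}{g(u_j)} .
\]
On the support of $B_j$ we have $|x-x(u_j)|\le r$ and $|g-g(u_j)|\le2\pi\kappa r$. Hence $|\rho_{\bw}|+|f|\lesssim x^{-1}\dI(x\ge\Lambda/2)$, and
\begin{equation}\label{tail}
\int(\rho_{\bw}^2+f^2)\lesssim\sigma/\Lambda .
\end{equation}
Taking $\Lambda=2r$ gives $\cQ_0\le\cQ(1,\bw)\lesssim\sigma$. Thus $\cQ_0\asymp\sigma$.

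The normal equations state that $\int\ttheta^\top\bff=\frac14\int\rho\,\bdelta^\top\bff$ for all $\bff\in\mathcal S^p$. The choice $\bff=\ttheta$ gives $\cQ_0=\frac14\int\rho$. The choice $\bff=\bw$, together with \eqref{tail} and the Cauchy--Schwarz inequality, then gives
\[
\int\chi\widetilde\theta_1=\cQ_0-\frac14\int\rho\rho_{\bw}-\int f\,\bv^\top\ttheta\ge\cQ_0-C\sqrt{\cQ_0\sigma/\Lambda}\ge\cQ_0/2,
\]
once $\Lambda$ is fixed as a large constant.

We transfer this to $\htheta$. On the event of Lemma \ref{lem:embed},
\[
\cQ_0+\cQ(0,\htheta-\ttheta)=\cQ(1,\htheta)\le(1+C\iota)\cQ_0 ,
\]
so $\int\tn{\htheta-\ttheta}^2\lesssim\iota\sigma$. For small $\iota$ it follows that
\[
\int_G|\widehat\theta_1|\gtrsim\sigma,\qquad|G|\lesssim\sigma,\qquad\int\big\{\widehat\theta_1^2+(1-\bdelta^\top\htheta)^2\big\}\lesssim\sigma .
\]
For a small constant $c_3$, the part of $G$ where $|\widehat\theta_1|\ge c_3$ carries at least half of the first integral. By the Cauchy--Schwarz inequality it has measure $\gtrsim\sigma$. By Chebyshev's inequality, $|\bdelta^\top\htheta|\le C_3$ on at least half of it, for a large constant $C_3$. At such points $a\le C_3/c_3$ in \eqref{risk}, so $R_n\ge\frac12\Phi(-C_3/(2c_3))$.

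The set $\{|g|<\sqrt\kappa\}$ has measure $O(\sigma/\sqrt\kappa)$. Outside it, $R\le\Phi(-\sqrt\kappa/2)$ and $0<\theta^*_1\le1/\kappa$. Now fix $\kappa$ as a large constant. Both losses are then bounded below by a positive constant on a set of measure $\gtrsim\sigma$.

Finally, take $K=\lfloor\min\{c_4L,\,(c_0\sqrt p/(\kappa L))^{1/(d-1)}\}\rfloor$, with $\kappa c_4$ small. Then $mK^d\le c_0\sqrt p$, and $\iota$ is small because $V\le c$. Also $K\ge1$ if $1/c_4\le L\le c_0\sqrt p/\kappa$. For such $L$ we have proved
\begin{equation}\label{bias}
\E\|\cE\|_{L_q}\gtrsim\sigma^{1/q}\asymp\min\big\{1,(\sqrt p\,L^{-d})^{1/\{q(d-1)\}}\big\}.
\end{equation}

\paragraph{Step 2: too many knots.}
Take $m=0$, so that $\btheta^*=\be_1/5$ and $\iota=\sqrt V$. Write $\htheta-\btheta^*=\sum_j\bgamma_jB_j$. The normal equations of \eqref{ls} are $\bA_n\bgamma=\bS$, with
\[
\bA_n=h^{-1}\Prob_n\big\{\bs B\bs B^\top\otimes\hX\hX^\top\big\},\qquad\bS_j=h^{-1}\Prob_n\big\{B_j\hX(Z-\be_1^\top\hX/5)\big\}.
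\]
Let $\bA=(h^{-1}\int\bs B\bs B^\top)\otimes\operatorname{diag}(5/4,1,\dots,1)$, whose eigenvalues are of order one. Lemma \ref{lem:embed} with $\alpha=0$ gives $\tn{\bA_n-\bA}\lesssim\sqrt V$.

Put $W=Z-X_1/5=(4Z-\xi_1)/5$. The variables $\bX$, $W$ and $W\bX$ are centered and independent of $U$. By Lemma \ref{lem:conc}, with probability $1-O(1/n)$, the averages of $z^i\bX$, $z^iW$ and $z^iW\bX$ over each cell have norm $O(\sqrt V)$ for all $i\le2r$. With the same probability, $h^{-1}\Prob_nB_j^2W^2\gtrsim1$ for all $j$. Now
\[
\hX(Z-\be_1^\top\hX/5)=W\bX+\tfrac15(\be_1^\top\hmu)\bX-W\hmu-\tfrac15(\be_1^\top\hmu)\hmu ,
\]
and on each cell $B_j\hmu$ is a polynomial with coefficients of norm $O(\sqrt V)$. Therefore $\bS_j^\circ=h^{-1}\Prob_nB_jW\bX$ satisfies $\tn{\bS_j-\bS_j^\circ}\lesssim V$ and $\tn{\bS_j^\circ}\lesssim\sqrt V$.

Let $\perp$ denote the last $p-1$ coordinates of each block. Given the pairs $(U_i,W_i)$, the entries of $\bS^\circ_{j\perp}$ are independent centered normal variables with a common variance $\gtrsim1/(nh)$. So for each $j$, $\tn{\bS^\circ_{j\perp}}^2\gtrsim V$ with conditional probability at least $7/8$. By Markov's inequality, this holds for at least half of the indices $j$ with conditional probability at least $3/4$.

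For small $V$ we then have $\tn{\bS_\perp}^2\asymp\tn{\bS}^2\asymp LV$. The matrix $\bA$ does not mix the first coordinate with the others, so
\[
\tn{\bgamma_\perp}\ge\tn{(\bA^{-1}\bS)_\perp}-C\sqrt V\tn{\bS}\gtrsim\sqrt{LV},\qquad\text{that is,}\qquad\int\tn{\htheta_\perp}^2\gtrsim V .
\]
Lemma \ref{lem:band} applied to $\bA_n$ gives $\sup_u\tn{\htheta-\be_1/5}\lesssim\sqrt V$. Hence $a=\widehat\theta_1/\tn{\htheta}$ is positive, and
\[
R_n-R\ge\Phi(-a/2)-\Phi(-1/2)\gtrsim1-a\gtrsim\tn{\htheta_\perp}^2 .
\]
For both losses we conclude that
\begin{equation}\label{variance}
\E\|\cE\|_{L_q}\ge\E\|\cE\|_{L_1}\gtrsim pL/n .
\end{equation}

\paragraph{Step 3: conclusion.}
If $L>c_0\sqrt p/\kappa$, then \eqref{variance} is $\gtrsim p^{3/2}/n$. Otherwise put $x=Lp^{-1/(2d)}$. The bounds \eqref{bias} and \eqref{variance} become $\min\{1,x^{-d/\{q(d-1)\}}\}$ and $x/N$. The larger of these is at least $N^{-d/\{q(d-1)+d\}}$. \qed

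\subsection{Proofs of Propositions \ref{pro:common} and \ref{pro:smooth}}\label{pf:ext}
\begin{proof}[Proof of Proposition \ref{pro:common}]
We modify the construction of Appendix \ref{pf:lower}. For $q=\infty$, keep only the term $j=0$ in $\btau$ and use $G=G_0$. The support is then common, and \eqref{generic} still gives $\varepsilon^2$. For $q<\infty$, use blocks of size $b=1$. All directions are then supported in the same $3k$ coordinates, and $\log|\Omega|\gtrsim s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:smooth}]
On $[j/K,(j+1)/K]$, put $\be=\bdelta/\tn{\bdelta}$, $y=\varepsilon\varphi(Ku-j)$ and $x=y/\sqrt{1+g^2}$. Inverting \eqref{hyp} gives
\[
\bSigma-\bI=\frac{x^2(\be\be^\top+\bomega_j\bomega_j^\top)-x(\be\bomega_j^\top+\bomega_j\be^\top)}{1-x^2}.
\]
Each nonzero entry has the form $\pm k^{-1}yF(g,y)$, where $F$ is one of finitely many fixed functions. Every partial derivative of $F$ is bounded on $\R\times[0,1/2]$. The $i$th derivative of an entry is therefore $O(\varepsilon(\bar mK)^i/k)$ for $0\le i\le t+1$. By interpolation, its H\"older norm of order $d$ is $O(\varepsilon(\bar mK)^d/k)$.

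This bound is $O(c_0)$ under choice (i), and $O(\varepsilon m_*^{d-1}/\sqrt s)=O(\sqrt{c'})$ under choice (ii). For small constants it is at most $1$. Since $D\ge2$, the entries of $\bSigma$ lie in $\cW^d$.
\end{proof}

\section{Deferred proofs}\label{app:deferred}
\subsection{Proof of Lemma \ref{lem:mean}}
We have $nh_0\asymp s\ell/\eta^2$ and $s\ell\ge\log n$. With probability $1-O(1/n)$, each class therefore has $\nu\asymp nh_0$ observations of $\mathcal D_1$ in each initial interval. Fix a class $k$ and such an interval. Let $\bmu^\circ$ be a Taylor polynomial of $\bmu_k$ of degree $t$ there, and let $\bs z=(1,z,\dots,z^t)^\top$. The coefficient matrix of $\hmu_k-\bmu^\circ$ is
\[
\big\{\Prob_\nu(\bX-\bmu^\circ(U))\bs z^\top\big\}\big\{\Prob_\nu\bs z\bs z^\top\big\}^{-1}.
\]
The inverse is bounded, by \cond{2} and Lemma \ref{lem:conc}(b). We have $\sn{\bmu_k-\bmu^\circ}\lesssim\sqrt s\,h_0^d\lesssim\eta$. Apply Lemma \ref{lem:conc}(a) with $x=Cs\ell$ to each of the $\binom ps\le e^{s\ell}$ supports. This gives $\sn{\Prob_\nu(\bX-\bmu_k(U))z^i}\lesssim\sqrt{s\ell/\nu}\lesssim\eta$ for $i\le t$. These bounds fail with probability $O(n^{-2})$, and there are at most $n$ intervals. \qed

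\subsection{Proof of Lemma \ref{lem:dir}}
Condition on $\mathcal D_1$ in the event of Lemma \ref{lem:mean}. There are at most $2n$ intervals to consider. For small $c_2$, each contains $\nu\asymp n|I|$ observations of $\mathcal D_2$, except with probability $O(n^{-2})$.

Fix $I$ and put $T=\sup_I\Delta$. Let $\bb^\circ$ interpolate $\bbeta^*$ at $t+1$ equispaced points of $I$. It has at most $(t+1)s$ nonzero coordinates, so it is feasible in \eqref{crit}. At each $u\in I$, the vector $\bb^\circ-\bbeta^*$ has at most $(t+2)s$ nonzero entries, each $O(|I|^d)$. Thus $\sup_I\tn{\bb^\circ-\bbeta^*}\lesssim\eta$ and $\sup_I\tn{\bb^\circ}\lesssim T$.

Let $\bff$ be a polynomial of degree at most $t$ with at most $2(t+1)s$ nonzero coordinates. With all functions evaluated at $U$,
\[
\frac{F_I(\bb^\circ+\bff)-F_I(\bb^\circ)}\nu=\tfrac12\Prob_\nu(\hxi^\top\bff)^2+\Prob_\nu A_{\bff},\qquad A_{\bff}=(\hxi^\top\bff)(\hxi^\top\bb^\circ)-\hdelta^\top\bff .
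\]
Here $\hxi=\bxi+\bs\pi$, where $\bxi\sim\mathcal N(\bs0,\bSigma(U))$ given $(U,Y)$, and $\bs\pi$ is a function of $(U,Y)$ with $\sn{\bs\pi}\lesssim\eta$. By \cond{1}, \cond{2} and \eqref{poly},
\[
\|\hxi^\top\bff\|_{\psi_2}\lesssim\|\bff\|_I,\qquad\E(\hxi^\top\bff)^2\gtrsim\|\bff\|_I^2,\qquad\|A_{\bff}\|_{\psi_1}\lesssim T\|\bff\|_I .
\]
Using $\bSigma\bbeta^*=\bdelta$, and no smoothness of $\bSigma$, we also have
\[
|\E A_{\bff}|=\Big|\E\big\{\bff^\top\bSigma(\bb^\circ-\bbeta^*)+(\bs\pi^\top\bff)(\bs\pi^\top\bb^\circ)+(\bdelta-\hdelta)^\top\bff\big\}\Big|\lesssim\eta T\|\bff\|_I .
\]
The polynomials $\bff$ lie in a union of at most $e^{2(t+1)s\ell}$ subspaces, each of dimension at most $2(t+1)^2s$. Apply Lemma \ref{lem:conc} to each with $x=Cs\ell$. For small $c_2$, with probability $1-O(n^{-2})$, all such $\bff$ satisfy
\[
\Prob_\nu(\hxi^\top\bff)^2\gtrsim\|\bff\|_I^2,\qquad|\Prob_\nu A_{\bff}|\lesssim\zeta_IT\|\bff\|_I .
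\]
The first inequality shows that a minimizer exists. For $\bff=\widehat\bb_I-\bb^\circ$ the increment of $F_I$ is nonpositive, so $\|\bff\|_I\lesssim\zeta_IT$. Together with \eqref{poly} and $\eta\lesssim\zeta_I$, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:count}}
By \cond{3}, $\sn{\bdelta^{(t)}(u)-\bdelta^{(t)}(u')}\le2D\sqrt s\,|u-u'|^{d-t}$. Recall that $t\ge1$.

For the first claim, fix $u$ and an interval in $[0,1]$ of length $H=(\bar M/\sqrt s)^{1/d}$ that contains $u$. On this interval, the Taylor polynomial of $\bdelta$ at $u$ has norm $\lesssim\bar M+\sqrt sH^d\lesssim\bar M$. Apply Markov's polynomial inequality to each linear functional of it. This gives $\sn{\bdelta'(u)}\lesssim\bar M/H=\bar M^{1-1/d}s^{1/(2d)}$, and the claim follows. In particular, $\sqrt s\,w\gtrsim1$ whenever a steep interval of length $w$ exists.

For the second claim, mark one point with $\sn{\bdelta}\le T$ in each interval to be counted. Let $H=c_5(\sqrt s\,w)^{-1/(d-1)}$ and $\Lambda=\lceil C_5T\rceil$. It suffices to show that an interval of length $H$ contains at most $t(\Lambda+1)$ marked points, because the total is then $\lesssim T(1+1/H)\lesssim T(\sqrt s\,w)^{1/(d-1)}$.

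Suppose that some interval of length $H$ contains more. Taking every $(\Lambda+1)$th marked point, we find $x_0,\dots,x_t$ with mutual distances in $[\Lambda w,H]$. Label them so that $i=0$ minimizes $\prod_{j\ne i}|x_i-x_j|$. Let $J$ be the steep interval containing $x_0$, and let $u\in J\setminus\{x_0\}$. Then $|u-x_j|\le2|x_0-x_j|$ for $j\ge1$. For $i\ge1$, the Lagrange basis polynomial $l_i$ of these nodes therefore satisfies
\[
|l_i(u)|=\frac{|u-x_0|\prod_{j\ne0,i}|u-x_j|}{\prod_{j\ne i}|x_i-x_j|}\le\frac{2^{t-1}w\prod_{j\ne0,i}|x_0-x_j|}{\prod_{j\ne0}|x_0-x_j|}\le\frac{2^{t-1}}\Lambda .
\]
Let $\bs P$ interpolate $\bdelta$ at the nodes. Since $\bs P(u)-\bdelta(x_0)=\sum_{i\ge1}l_i(u)\{\bdelta(x_i)-\bdelta(x_0)\}$, we get $\sn{\bs P(u)-\bdelta(x_0)}\le t2^tT/\Lambda$. In terms of divided differences, Newton's formula gives
\[
\bdelta(u)-\bs P(u)=\big(\bdelta[x_0,\dots,x_{t-1},u]-\bdelta[x_0,\dots,x_t]\big)\prod_{j=0}^{t-1}(u-x_j).
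\]
Each divided difference is an average of $\bdelta^{(t)}/t!$ over the convex hull of its nodes. Hence
\[
\sn{\bdelta(u)-\bs P(u)}\lesssim\sqrt sH^{d-t}\cdot wH^{t-1}=c_5^{d-1}.
\]
For large $C_5$ and small $c_5$, it follows that $\sn{\bdelta(u)-\bdelta(x_0)}\le1/4$ on $J$. This contradicts the steepness of $J$. \qed

\subsection{Proof of Lemma \ref{lem:embed}}
Since $p\ge\log n$, with probability $1-O(1/n)$ every cell contains $\frac12nh\{1+O(\sqrt V)\}$ observations of each class. We apply Lemma \ref{lem:conc} on each cell with $x=2\log n$, and take a union bound over the cells.

Choose $\bdelta_{\mathcal S}\in\mathcal S^p$ with $\sup_u\tn{\bdelta-\bdelta_{\mathcal S}}\lesssim mK^2h^2$, by approximating the scalar function $g$. The Gram matrix $(nh)^{-1}\sum_{Y_i=1}\bs B(U_i)\bs B(U_i)^\top$ is banded. Its eigenvalues are of order one, by Lemma \ref{lem:conc}(b) for scalar polynomials on each cell. The coefficients of $\hmu_1-\bdelta_{\mathcal S}/2$ are obtained by applying its inverse to the vectors
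\[
(nh)^{-1}\sum_{Y_i=1}B_j(U_i)\big\{\bxi_i+\tfrac12(\bdelta-\bdelta_{\mathcal S})(U_i)\big\}.
\]
These have norm $O(\iota)$ by Lemma \ref{lem:conc}(a). Lemma \ref{lem:band} gives $\sup_u\tn{\hmu_1-\bdelta_{\mathcal S}/2}\lesssim\iota$. The same argument bounds $\hmu_2+\bdelta_{\mathcal S}/2$, which proves the first claim.

For the second claim, let $\bdelta^\circ$ be linear on each cell, with $\sup_u\tn{\bdelta-\bdelta^\circ}\lesssim\iota$. Put
\[
F=Z\{\alpha-\bdelta^\circ(U)^\top\btheta(U)\}-\bxi^\top\btheta(U).
\]
On one cell, $F$ ranges over a linear space of dimension at most $1+rp$. Both $\alpha-\bdelta^{\circ\top}\btheta$ and $\btheta$ are polynomials of degree at most $r$ there. By \eqref{poly}, the conditional $\psi_2$ norm of $F$ is at most a constant times its conditional $L^2$ norm, and this constant does not depend on the size of $\bdelta$. Lemma \ref{lem:conc}(b), summed over the cells, gives $\Prob_nF^2=\{1+O(\sqrt V)\}\E F^2$ for all $\alpha$ and $\btheta$.

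Finally, we have
\[
|\alpha Z-\btheta^\top\hX-F|+|\alpha Z-\btheta^\top\bX-F|\lesssim\iota\tn{\btheta(U)},\qquad\Prob_n\tn{\btheta(U)}^2\lesssim\int\tn{\btheta}^2\le\cQ(\alpha,\btheta).
\]
The triangle inequality in the empirical and population $L^2$ norms completes the proof. \qed

\end{document}
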